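\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Good Subnetworks by Averaging:\\ A Short Proof of the Fast Rate of Greedy Forward Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ye2020good} showed that greedy forward selection extracts from a wide, trained two-layer network a subnetwork of $n$ neurons with loss $\mathcal O(1/n^2)$, provided that the neurons of the infinitely wide network can fit every small perturbation of the labels. Their proof approximates each neuron of the infinite network by a neuron of the finite one. It relies on a propagation of chaos theorem, a VC inequality and a four-step geometric argument. We give a short, self-contained proof that needs none of these. The observation is that the required fitting property is certified by the positivity of an \emph{average} of hinge functions over the neurons, and averages are controlled by a single Gr\"onwall inequality. The only probabilistic input is the law of large numbers at initialization. We recover the full theorem, with an explicit constant and with any radius below the limiting radius $\gamma^*$ in place of $\gamma^*/2$.
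\end{abstract}

\section{Introduction}

Pruning a large trained network is a standard way of obtaining a small and accurate one. \citet{ye2020good} gave a theoretical account of this practice for two-layer networks. They select neurons from the large network one at a time, each time minimizing the training loss, and their main result (their Theorem~3) bounds the loss after $n$ steps by $\mathcal O(1/n^2)$.

The rate follows quickly once the convex hull of the neuron outputs is known to contain a ball around the label vector. The theorem assumes such a ball only for the mean field limit. Nearly all of its proof is spent on transferring the ball to the finite network, whose neurons are no longer independent after training. This leads to the following question.

\medskip
\noindent\textbf{The Transfer Problem:}
\emph{How little must one know about the trained finite network to conclude that it inherits the ball from its limit?}

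\paragraph{Averages Are Enough}
Let $v_1,\dots,v_N$ be the output vectors of the neurons, centered at the labels. Their convex hull contains the ball of radius $\gamma$ if, for every unit vector $u$, some $i$ has $\ip{u}{v_i}>\gamma$. This condition says exactly that
\begin{equation}\label{eq:idea}
\frac1N\sum_{i=1}^N \max\{\ip{u}{v_i}-\gamma,\,0\}>0
\qquad\text{for every unit vector }u.
\end{equation}
In the limit network, the corresponding integral is at least some $\kappa>0$ for all $u$. The functions being averaged are all $1$-Lipschitz, so one Wasserstein estimate transfers the inequality in every direction at once.

\paragraph{Averaging vs.\ Covering}
The original proof shows that the trained neurons come close to every point in the support of the limit. Inequality \eqref{eq:idea} requires no such covering, and no comparison of individual neurons with independent copies. Table~\ref{tab:compare} lists what this saves. The estimates that remain are classical in kind, and we prove them in full. We take for granted only the Picard--Lindel\"of theorem, Gr\"onwall's inequality, separation of a point from a compact convex set, and the law of large numbers.

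\begin{table}[h]
\centering\small
\begin{tabular}{p{0.12\textwidth}|p{0.46\textwidth}|p{0.31\textwidth}}
\hline
Step & \citet{ye2020good}, in their numbering & This paper\\
\hline
Training & Propagation of chaos for the worst neuron, imported from \citet{mei2019} (Lemma 11) & One Gr\"onwall inequality for the mean distance\\
\hline
Sampling & A relative VC inequality, the VC dimension of balls, and a density assumption (Lemmas 9, 10) & Law of large numbers\\
\hline
Geometry & Four steps through an auxiliary center and nested balls (Lemma 7) & Inequality \eqref{eq:idea}\\
\hline
\end{tabular}
\caption{Where the two proofs differ. Both also use an a priori bound on the weights and the same recursion for the greedy step.}
\label{tab:compare}
\end{table}

\paragraph{Notation}
Let $[N]=\{1,\dots,N\}$. Vectors carry the Euclidean norm and matrices the operator norm. The closed ball of radius $\gamma$ about $0\in\R^m$ is $\BB(\gamma)$. The Wasserstein distance between probability measures is $W(\mu,\nu)=\inf\E\norm{Z-Z'}$, where the infimum runs over pairs with $Z\sim\mu$ and $Z'\sim\nu$.

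\section{Problem and Method}

We work in the setting of \citet{ye2020good}. A neuron with parameter $\theta=(a,b)\in\R^d$ computes $\sigma(x;\theta)=b\,\sigma_+(a^\top x)$, where $\sigma_+$ is the activation. The large network has parameters $\theta_1,\dots,\theta_N$, and a multiset $S$ of indices defines the subnetwork $f_S=\frac1{|S|}\sum_{i\in S}\sigma(\cdot\,;\theta_i)$. For data $(x^{(j)},y^{(j)})_{j=1}^m$, define the centered feature map
\[
v(\theta)=\frac1{\sqrt m}\Big(\sigma(x^{(j)};\theta)-y^{(j)}\Big)_{j=1}^m\in\R^m,
\qquad v_i=v(\theta_i).
\]
The training loss is then
\[
\LL[f_S]=\frac1{2m}\sum_{j=1}^m\big(f_S(x^{(j)})-y^{(j)}\big)^2
=\frac1{2|S|^2}\Big\lVert\sum_{i\in S}v_i\Big\rVert^2 .
\]
Greedy forward selection sets $S_0=\emptyset$ and
\begin{equation}\label{eq:greedy}
S_{n+1}=S_n\cup\{i_n\},\qquad i_n\in\argmin_{i\in[N]}\LL[f_{S_n\cup\{i\}}].
\end{equation}
Unions count multiplicity, so $|S_n|=n$. Ties are broken arbitrarily.

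\section{Theoretical Analysis}

We first state the deterministic rate and then the main theorem. Assumptions~\ref{asm:bound}--\ref{asm:limit} keep the numbers they have in \citet{ye2020good}, and Appendix~\ref{apx:asm} matches our conventions with theirs. The entire proof is in Appendices~\ref{apx:proofs} and~\ref{apx:tech}.

\subsection{Fast Rate From an Interior Ball}

\begin{assumption}[Bounded Data and Activation]\label{asm:bound}
There is $c<\infty$ such that $\norm{x^{(j)}}\le c$ and $|y^{(j)}|\le c$ for all $j$, and $\sigma_+$ is $c$-Lipschitz with $|\sigma_+|\le c$.
\end{assumption}

\begin{assumption}[Over-parameterization With Radius $\gamma>0$]\label{asm:finite}
$\BB(\gamma)\subseteq\conv\{v_1,\dots,v_N\}$.
\end{assumption}

In words, convex combinations of the neurons fit all sufficiently small perturbations of the labels. The next statement is an explicit form of Theorem~2 of \citet{ye2020good}.

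\begin{proposition}\label{prop:greedy}
If Assumption~\ref{asm:finite} holds and $\norm{v_i}\le D$ for all $i$, then $\LL[f_{S_n}]\le D^4/(2\gamma^2n^2)$ for all $n\ge1$.
\end{proposition}

\subsection{The Interior Ball Under Gradient Descent}

\paragraph{Gradient Dynamics}
Let $J(\theta)\in\R^{m\times d}$ be the Jacobian of $v$. In this notation, continuous-time gradient descent on the large network reads
\begin{equation}\label{eq:gd}
\frac{d}{dt}\vartheta_i(t)=-J(\vartheta_i(t))^\top\,\frac1N\sum_{k=1}^Nv(\vartheta_k(t)),\qquad i\in[N].
\end{equation}
We write $\rho^N_t=\frac1N\sum_i\delta_{\vartheta_i(t)}$.

\begin{assumption}[Initialization and Training]\label{asm:init}
The $\vartheta_i(0)$ are i.i.d.\ with law $\rho_0$, whose support $K$ lies in the ball of radius $R\in(0,\infty)$ about the origin. The trained parameters are $\theta_i=\vartheta_i(T)$ for a fixed $T\in[0,\infty)$.
\end{assumption}

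\begin{assumption}[Smooth Activation]\label{asm:smooth}
$\sigma_+$ is differentiable and $\sigma_+'$ is Lipschitz.
\end{assumption}

\paragraph{Mean Field Limit}
One equation describes both the finite network and the infinite one. For a probability measure $\mu$ on $K$, let the maps $X^\mu_t:K\to\R^d$ solve
\begin{equation}\label{eq:flow}
\frac{d}{dt}X^\mu_t(z)=-J(X^\mu_t(z))^\top r^\mu_t,\qquad
r^\mu_t=\int v(X^\mu_t)\,d\mu,\qquad X^\mu_0(z)=z,
\end{equation}
and let $\mu_t$ be the law of $X^\mu_t(Z)$ for $Z\sim\mu$. Lemma~\ref{lem:stable} shows that this is well defined. For $\mu=\rho_0^N$, the paths starting at the atoms solve \eqref{eq:gd}, so $\mu_t=\rho^N_t$. For $\mu=\rho_0$, the measure $\mu_t$ is the mean field limit $\rho^\infty_t$.

\begin{assumption}[Over-parameterization of the Limit]\label{asm:limit}
For some $\gamma^*>0$,
\[
\BB(\gamma^*)\subseteq\conv\{v(\theta):\theta\in\supp\rho^\infty_T\}.
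\]
\end{assumption}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions~\ref{asm:bound}, \ref{asm:init}, \ref{asm:smooth} and \ref{asm:limit} hold, and put $D=c(1+R)(1+c^2T)$. Fix $\gamma_0\in(0,\gamma^*)$ and $\delta>0$. For all sufficiently large $N$, the following holds with probability at least $1-\delta$. For every $\gamma\in(0,\gamma_0]$, Assumption~\ref{asm:finite} is satisfied and
\[
\LL[f_{S_n}]\le\frac{D^4}{2\gamma^2n^2}\qquad\text{for all }n\ge1.
\]
\end{theorem}

\paragraph{Remark}
Taking $\gamma_0=\gamma^*/2$ and using $\gamma\ge\min(1,\gamma)$ gives Theorem~3 of \citet{ye2020good}: Assumption~\ref{asm:finite} holds for all $\gamma\le\gamma^*/2$, and $\LL[f_{S_n}]=\mathcal O(1/(\min(1,\gamma)n)^2)$. The constant is independent of $N$, $n$, $\gamma$ and $\delta$.

\subsection{Networks With Random Weights}

The case $T=0$ concerns pruning without training. Here Assumption~\ref{asm:smooth} can be omitted. It enters only through Lemma~\ref{lem:stable}, which for $T=0$ requires only that $v$ be Lipschitz and bounded by $c(1+R)$ on $K$. Both properties follow from Assumption~\ref{asm:bound}. This recovers Corollary~4 of \citet{ye2020good}.

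\subsection{Further Discussion}

The proof is deterministic until its last step. It shows that \emph{every} initialization in $K$ with $W(\rho^N_0,\rho_0)$ below a fixed threshold satisfies the conclusion of Theorem~\ref{thm:main}. Independent sampling is just one way to produce such an initialization. As in the original theorem, the required width depends on the data, on $\rho_0$ and on $T$, and we make no attempt to optimize it.

The range $\gamma_0<\gamma^*$ cannot be enlarged. Take $T=0$, $\sigma_+=\tanh$, the single data point $(x,y)=(1,0)$, and $\rho_0$ uniform on $[-1,1]^2$. Then $v(a,b)=b\tanh a$ and Assumption~\ref{asm:limit} holds with $\gamma^*=\tanh1$, but almost surely $|v_i|<\gamma^*$ for all $i$.

\section{Related Works}

\noindent\textbf{Greedy Pruning}\quad
The algorithm and the theorem are due to \citet{ye2020good}, and theirs is the only earlier proof that we know of. Our a priori bound on the weights follows the argument of their Lemma~8. Later analyses concern different statements. \citet{ye2020greedy} bound the discrepancy between the pruned and the original network, and obtain exponential rates by optimizing the weights of the selected neurons. \citet{wolfe2021} relate the loss of the pruned network to the amount of pre-training.

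\medskip
\noindent\textbf{Herding}\quad
The recursion behind Proposition~\ref{prop:greedy} is the herding argument of \citet{chen2010}, which \citet{ye2020good} adapted to \eqref{eq:greedy}. See \citet{gelfand2010} for the link with the perceptron cycling theorem. We only shorten the induction that concludes it.

\medskip
\noindent\textbf{Mean Field Stability}\quad
Treating a particle system and its limit as two solutions of one equation, and comparing them through a coupling of the initial laws, is the method of \citet{dobrushin1979}; \citet{golse2013} gives an exposition. Lemma~\ref{lem:stable} carries out this method for \eqref{eq:flow}. For neural networks, mean field limits were established by \citet{mei2018,mei2019} and \citet{chizat2018}, among others. \citet{petit2026} use estimates of Dobrushin's type for sub-Gaussian initializations. Lemma~\ref{lem:lln} is a special case of the classical convergence of empirical measures \citep{varadarajan1958}.

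\medskip
\noindent\textbf{Random Convex Hulls and Lift Zonoids}\quad
\citet{hayakawa2021} use halfspace depth to find deterministic bodies inside the convex hull of independent samples. The averaged hinge in \eqref{eq:idea} is a value of the support function of the lift zonoid of \citet{koshevoy1998}, who established the continuity of that body in the underlying measure. Our contribution is to use this average as the certificate for Assumption~\ref{asm:finite}, which makes the elementary stability estimate sufficient for the pruning theorem.

\section{Conclusion}

The interior ball behind the $\mathcal O(1/n^2)$ rate of greedy forward selection can be detected by averages of Lipschitz functions of the neurons. After any finite training time, these averages are Lipschitz in the initial distribution. Together with the law of large numbers, these two facts carry the ball from the mean field limit to all sufficiently wide networks with high probability.

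\appendix

\section{Discussion on the Assumptions}\label{apx:asm}

This section checks that our setting covers that of \citet{ye2020good}. It is not used in the proofs.

\paragraph{Normalization}
Their proofs measure label perturbations with the factor $1/\sqrt m$, as we do, while their main text omits it. For the latter reading, apply our results with all radii divided by $\sqrt m$. The conclusion about Assumption~\ref{asm:finite} is unchanged, and the constant in the loss bound becomes $mD^4/2$.

\paragraph{The Limit}
They introduce $\rho^\infty_t$ as the weak limit of $\rho^N_t$. Ours is the same measure, since \eqref{eq:gronwall} and Lemma~\ref{lem:lln} below give $W(\rho^N_t,\rho^\infty_t)\to0$ in probability. By the chain rule, it is also a weak solution of the mean field equation $\partial_t\rho=-\nabla\cdot(\rho\,g[\rho])$ with $g[\rho]=-J^\top\int v\,d\rho$. (Their display of this equation omits the minus sign that their particle dynamics require.)

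\paragraph{Unused Hypotheses}
They also assume that $\rho_0$ is absolutely continuous, and that balls of a given radius centered in $\supp\rho^\infty_T$ have mass bounded below (their Assumption~6). We use neither.

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Proposition~\ref{prop:greedy}}

Let $w_n=\sum_{i\in S_n}v_i$. Then $w_0=0$, $\LL[f_{S_n}]=\norm{w_n}^2/(2n^2)$, and \eqref{eq:greedy} says that $\norm{w_{n+1}}=\min_i\norm{w_n+v_i}$.

Choose a unit vector $u$ with $w_n=-\norm{w_n}u$. Since $\gamma u$ is a convex combination of the $v_i$, some $i$ has $\ip{u}{v_i}\ge\gamma$. Hence $\gamma\le D$, and
\[
\norm{w_{n+1}}^2\le\norm{w_n+v_i}^2\le q(\norm{w_n}),\qquad q(s):=s^2-2\gamma s+D^2 .
\]
Put $A=D^2/\gamma\ge D$. The function $q$ is convex, with $q(0)=D^2\le A^2$ and $q(A)=A^2-D^2$, so $q\le A^2$ on $[0,A]$. By induction, $\norm{w_n}\le A$ for all $n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

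We use two lemmas, both proved in Appendix~\ref{apx:tech}.

\begin{lemma}[Stability]\label{lem:stable}
Let Assumptions~\ref{asm:bound}, \ref{asm:init} and \ref{asm:smooth} hold. For every probability measure $\mu$ on $K$, equation \eqref{eq:flow} has a unique solution in $C(K;\R^d)$ on $[0,T]$, and $\norm{v}\le D$ on $\supp\mu_T$. Moreover, there is $C\in(0,\infty)$ such that, for all probability measures $\mu,\nu$ on $K$ and all $1$-Lipschitz $h:\R^m\to\R$,
\[
\Big|\int h\circ v\,d\mu_T-\int h\circ v\,d\nu_T\Big|\le C\,W(\mu,\nu).
\]
\end{lemma}

\begin{lemma}[Sampling]\label{lem:lln}
Under Assumption~\ref{asm:init}, $W(\rho^N_0,\rho_0)\to0$ in probability.
\end{lemma}

For a unit vector $u\in\R^m$, consider the $1$-Lipschitz function $h_u(w)=\max\{\ip{u}{w}-\gamma_0,\,0\}$, and set
\[
H(u)=\int h_u\circ v\,d\rho^\infty_T .
\]
By Assumption~\ref{asm:limit}, $\gamma^*u$ is a convex combination of vectors $v(\theta)$ with $\theta\in\supp\rho^\infty_T$, and one of them must satisfy $\ip{u}{v(\theta)}\ge\gamma^*>\gamma_0$. The continuous nonnegative function $h_u\circ v$ is thus positive at a point of the support, so $H(u)>0$. Since $H$ is $D$-Lipschitz and the unit sphere is compact, $\kappa:=\min_{\norm{u}=1}H(u)>0$.

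Suppose that $W(\rho^N_0,\rho_0)<\kappa/C$. Lemma~\ref{lem:stable} gives, for every unit vector $u$,
\begin{equation}\label{eq:positive}
\frac1N\sum_{i=1}^Nh_u(v_i)\ \ge\ H(u)-C\,W(\rho^N_0,\rho_0)\ >\ 0 .
\end{equation}
If some $p\in\BB(\gamma_0)$ lay outside $\conv\{v_1,\dots,v_N\}$, separation would give a unit vector $u$ with $\ip{u}{v_i}<\ip{u}{p}\le\gamma_0$ for all $i$, and the sum in \eqref{eq:positive} would vanish. So Assumption~\ref{asm:finite} holds for every $\gamma\in(0,\gamma_0]$. As $\norm{v_i}\le D$, Proposition~\ref{prop:greedy} gives the loss bound.

Finally, $\kappa/C$ is deterministic and independent of $N$. By Lemma~\ref{lem:lln}, the event $W(\rho^N_0,\rho_0)<\kappa/C$ has probability at least $1-\delta$ for all large $N$. \qed

\section{Technical Lemmas}\label{apx:tech}

\subsection{Proof of Lemma~\ref{lem:stable}}

\paragraph{Step 1: All paths stay in one ball.}
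By Assumptions~\ref{asm:bound} and~\ref{asm:smooth}, $v$ and $J$ are bounded and Lipschitz on every ball, and
\[
\norm{v(a,b)}\le c(1+|b|),\qquad \norm{\partial_bv}\le c,\qquad \norm{\partial_av}\le c^2|b| .
\]
So \eqref{eq:flow} is an ordinary differential equation in the Banach space $C(K;\R^d)$ whose right side is Lipschitz on bounded sets. By Picard--Lindel\"of, it has a unique solution, which continues as long as it stays bounded. Along this solution,
\[
\frac{d}{dt}\norm{r^\mu_t}^2=-2\int\norm{J(X^\mu_t)^\top r^\mu_t}^2\,d\mu\le0,
\]
so $\norm{r^\mu_t}\le\norm{r^\mu_0}\le c(1+R)\le D$. Write $X^\mu_t(z)=(a_t,b_t)$. Then $|\dot b_t|\le c^2(1+R)$, and therefore, for $t\le T$,
\[
\norm{v(a_t,b_t)}\le c(1+|b_t|)\le D,\qquad
\norm{\dot a_t}\le c^2|b_t|\,\norm{r^\mu_t}\le cD^2 .
\]
Hence the solution exists on $[0,T]$, the bound on $v$ holds, and all paths stay in a ball that does not depend on $\mu$ or $z$.

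\paragraph{Step 2: Comparison of two solutions.}
Choose $L>0$ such that, on this ball, $\norm{J}\le L$ and $J$ is $L$-Lipschitz. Then $v$ is $L$-Lipschitz there as well. Take any pair $Z\sim\mu$, $Z'\sim\nu$, and put
\[
\Theta_t=X^\mu_t(Z),\qquad \Theta'_t=X^\nu_t(Z'),\qquad \Delta_t=\E\norm{\Theta_t-\Theta'_t}.
\]
Since $r^\mu_t-r^\nu_t=\E[v(\Theta_t)-v(\Theta'_t)]$ has norm at most $L\Delta_t$, the two velocities differ by
\[
\norm{J(\Theta_t)^\top r^\mu_t-J(\Theta'_t)^\top r^\nu_t}\le LD\,\norm{\Theta_t-\Theta'_t}+L^2\Delta_t .
\]
Integrating in time and taking expectations gives $\Delta_t\le\Delta_0+L(D+L)\int_0^t\Delta_s\,ds$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:gronwall}
\Delta_t\le e^{L(D+L)t}\,\E\norm{Z-Z'},\qquad 0\le t\le T.
\end{equation}
For $1$-Lipschitz $h$ we have $|\E h(v(\Theta_T))-\E h(v(\Theta'_T))|\le L\Delta_T$. Taking the infimum over pairs $(Z,Z')$ proves the lemma with $C=Le^{L(D+L)T}$. \qed

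\subsection{Proof of Lemma~\ref{lem:lln}}

Given $\eta>0$, partition $K$ into finitely many Borel sets $K_\ell$ of diameter at most $\eta$. Let $p_\ell=\rho_0(K_\ell)$ and $\hat p_\ell=\rho^N_0(K_\ell)$. Couple the two measures by pairing mass $\min(p_\ell,\hat p_\ell)$ inside each $K_\ell$, and pairing the remaining mass $\frac12\sum_\ell|\hat p_\ell-p_\ell|$ arbitrarily. Since $K$ has diameter at most $2R$,
\[
W(\rho^N_0,\rho_0)\le\eta+R\sum_\ell|\hat p_\ell-p_\ell| .
\]
The finite sum tends to $0$ in probability by the law of large numbers, and $\eta$ was arbitrary. \qed

\end{document}
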